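# The number of scalar problems needed for approximate solutions of vector optimization problems with variable order structure

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonlinear scalarization decides whether a given point is an approximate solution of a vector optimization problem with variable order structure. We determine how many scalar problems are needed to find such a point. The feasible set is a compact subset of $\mathbb R^m$, $m\ge3$, accessible only by minimizing functionals over it. The ordering map is known and Lipschitz, and its values are closed convex cones with a common interior direction $k^0$. We fix $m$ and a sufficiently large bound on the data, and we count only scalar problems.

For weakly $\epsilon k^0$-minimal elements of convex sets, the worst-case number has order $\epsilon^{-(m-2)/2}$. Weighted sums attain this order, and no adaptive or randomized choice of nonlinear functionals improves it. If the cones are also uniformly pointed, finitely many scalar problems give an exact minimal element, and we find the sharp order of their number. Provided that an exact weak solution exists, the order is $\epsilon^{-(m-1)/2}$ for approximate nondominated elements of convex sets, and $\epsilon^{-(m-1)}$ for approximate minimal elements, nondominated elements and minimizers of arbitrary compact sets.

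**Key Words:** Vector optimization, variable order structure, approximate solution, nonlinear scalarization, oracle complexity.

**Mathematics subject classifications:** 90C29, 90C60, 90C33, 68Q17.

## 1 Introduction

In many decision problems the acceptable trade-offs between objectives depend on the values already reached. Yu [17] modelled this by attaching a domination set to every point of the image space, and he introduced nondominated elements. Minimal elements, for which the set attached to the candidate is used, were studied by Chen and Yang [4]; see [11] for the general theory. Soleimani and Tammer [16] treated approximate versions of these two concepts and of a third one, the minimizer. They characterized all three by the functional of Gerth and Weidner [13]. Variational principles and optimality conditions followed, see [2, 9].

The purpose of scalarization is to replace a vector problem by scalar problems. For a fixed solid convex cone, one weighted sum already yields a weakly minimal element. The same holds if all cones lie in one of them, as is assumed in the variational principle of [16]. For a general ordering map, however, the functionals in [16] contain the unknown solution as a parameter. They test a candidate but do not produce one. Numerical procedures have been proposed [3, 10], and further ones are called for in [9]. To our knowledge it has not been determined how many scalar problems are necessary, or whether better functionals could reduce their number.

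We answer both questions for Lipschitz maps of convex cones in $\mathbb R^m$, $m\ge3$, with a common interior direction. A method may minimize any lower semicontinuous functional over the feasible set, and all other computations are free. For compact sets having an exact weak solution, and a fixed large bound on the data, the worst-case orders are as follows.

| | convex sets | arbitrary sets |
|---|---|---|
| weakly $\epsilon k^0$-minimal | $\epsilon^{-(m-2)/2}$ | $\epsilon^{-(m-1)}$ |
| weakly $\epsilon k^0$-nondominated | $\epsilon^{-(m-1)/2}$ | $\epsilon^{-(m-1)}$ |

The upper left entry is the principal result. Its upper bound uses only weighted sums and needs no modulus of continuity of the ordering map. Its lower bound holds for all functionals and for one ordering map independent of $\epsilon$.

The closest earlier results are of two kinds. For fixed cones, scalar problems have been counted for the computation of the whole solution set [7]. In the convex case $O(\epsilon^{-(m-1)/2})$ of them suffice [1], the rate of polyhedral approximation [8]. For Brouwer fixed points on a grid of side $n$ in dimension $d$, the number of point evaluations has order $n^{d-1}$ [14, 5, 6]. From this second line of work we take bisection by degree and the idea of hiding a path, and we use the lower bound of Chen and Teng [6].

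That bound does not apply directly, for two reasons. Our ordering map is known, so the path must be hidden in a convex boundary, which contributes only a gradient field. Moreover, one nonlinear functional can inspect this whole boundary at once. Lemmas 5.1 and 5.2 overcome these two difficulties.

## 2 Preliminaries

Let $Y=\mathbb R^m$ and $d=m-1$. We write points of $Y$ as $y=(u,s)\in\mathbb R^d\times\mathbb R$. The Euclidean norm is $|\cdot|$, the closed unit ball of $\mathbb R^d$ is $\mathbb B$, and $[n]=\{1,\dots,n\}$. After a linear change of coordinates, $k^0=(0,1)$.

Every closed convex cone $C\ne Y$ with $k^0\in\operatorname{int}C$ has the form
$$C=\{(v,t)\mid t+\langle w,v\rangle\ge0\ \text{ for all } w\in W\}$$
for a unique nonempty compact convex set $W\subset\mathbb R^d$, its *weight set*. The cone is a half-space if $W$ is a singleton, and it is pointed if $\operatorname{int}W\neq\emptyset$. We describe an ordering map $y\mapsto C(y)$ by its weight sets $W(y)$. The scalarizing functional of [16] becomes
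$$\theta_y(v,t):=\inf\{\tau\mid (v,t)\in\tau k^0-C(y)\}=t+\max_{w\in W(y)}\langle w,v\rangle. \tag{1}$$

**Assumption (A1).** Let $R\ge1$ and $Y_R=[-R,R]^m$. The set $\Omega\subseteq Y_R$ is nonempty and compact. For all $y,z\in Y_R$,
$$W(y)\subseteq[-R,R]^d,\qquad W(y)\subseteq W(z)+R|y-z|\,\mathbb B .$$

Under (A1), $\theta_x(z-y)$ is a Lipschitz function of $(x,y,z)\in Y_R^3$. Constants in $O(\cdot)$ and $\asymp$ depend only on $m$ and $R$.

In examples it suffices to define $W$ on a fixed box and to compose it with the projection onto that box. If $W=\operatorname{conv}\{w_1,\dots,w_l\}$ is prescribed only on a subset, with bounded Lipschitz $w_i$, we extend every coordinate by McShane's theorem and truncate it.

We use the fixed point index, see [15]. Let $K$ be a nonempty compact convex subset of a Euclidean space, and let $T:K\rightrightarrows K$ have closed graph and nonempty convex values. For every relatively open $U\subseteq K$ without fixed points on its relative boundary there is an integer $\operatorname{ind}(T,U)$ with these properties:

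1. $\operatorname{ind}(T,K)=1$, and $\operatorname{ind}(T,U)\neq0$ implies that $U$ contains a fixed point.
2. The index is additive over disjoint open subsets of $U$ that together contain all fixed points in $U$.
3. It is invariant under homotopies with closed graph and nonempty convex values that have no fixed points on the relative boundary of $U$.

A *path system* on $[n]^d$ is a directed graph whose arcs join grid neighbours, with no two opposite arcs. Its components are one directed path of positive length, directed cycles and isolated vertices. Its *start* and *end* are those of the path. The *state* of a vertex consists of its predecessor and successor, where these exist.

**Theorem 2.1** (Chen and Teng [6, Theorems 2.6 and 3.1]). *Let $d\ge2$. There is $c_d>0$ such that the following holds for all large $n$. Every randomized algorithm that is given the start of a path system on $[n]^d$, and finds its end by querying states, makes at least $c_dn^{d-1}$ queries in expectation on some input.*

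## 3 Concepts of approximate solutions and scalarization methods

We recall the three weak solution concepts in their scalarized form, see [16, Theorems 5.1–5.6].

**Definition 3.1.** *Let $\epsilon\ge0$. A point $y\in\Omega$ is*

1. *weakly $\epsilon k^0$-minimal if $\theta_y(z-y)\ge-\epsilon$ for all $z\in\Omega$;*
2. *weakly $\epsilon k^0$-nondominated if $\theta_z(z-y)\ge-\epsilon$ for all $z\in\Omega$;*
3. *a weak $\epsilon k^0$-minimizer if $\theta_x(z-y)\ge-\epsilon$ for all $x,z\in\Omega$.*

By (1), the inequality $\theta_x(z-y)\ge-\epsilon$ means that $z\notin y-\epsilon k^0-\operatorname{int}C(x)$.

Solutions need not exist. We call $\Omega$ *admissible* for a concept if it has a solution with $\epsilon=0$. Under (A1), every convex $\Omega$ is admissible for minimal elements, by Kakutani's theorem or by letting $\epsilon\downarrow0$ in Theorem 4.2.

**Definition 3.2.** *A scalarization method knows the ordering map, $R$ and $\epsilon$, but not $\Omega$. In each step it chooses a lower semicontinuous $\Phi:Y_R\to\mathbb R\cup\{+\infty\}$ and receives the lexicographically first point minimizing $\Phi$ on $\Omega$. Its choices may depend on earlier answers and on random numbers. For every admissible $\Omega$ in the class considered, it must almost surely stop with a solution of accuracy $\epsilon$. Its cost is the supremum over these $\Omega$ of the expected number of steps.*

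This includes weighted sums, Tammer–Weidner functionals with arbitrary reference points and sets, and additional constraints in the image space. Our upper bounds are deterministic and do not depend on how ties are broken.

Let $N_M(\epsilon)$, $N_N(\epsilon)$ and $N_{MZ}(\epsilon)$ be the suprema, over the ordering maps in (A1), of the infimal cost for the three concepts. The superscript "conv" means that only convex $\Omega$ are considered.

**Theorem 3.3.** *For every $m\ge3$ there is $R_0$ such that, for $R\ge R_0$ and $\epsilon\downarrow0$,*

1. $N_M^{\rm conv}(\epsilon)\asymp\epsilon^{-(m-2)/2}$;
2. $N_N^{\rm conv}(\epsilon)\asymp\epsilon^{-(m-1)/2}$;
3. $N_M(\epsilon)\asymp N_N(\epsilon)\asymp N_{MZ}(\epsilon)\asymp\epsilon^{-(m-1)}$.

The next theorem refines part 1 and includes exact solutions.

**Theorem 3.4.** *Let $m\ge3$ and $R\ge R_0$. Restrict the supremum defining $N_M^{\rm conv}(\epsilon)$ to ordering maps for which every $W(y)$ contains a ball of radius $r$. For $\epsilon,r\ge0$ with $\epsilon+r^2$ positive and sufficiently small, it has order*
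$$(\epsilon+r^2)^{-(m-2)/2}.$$

Theorem 3.4 and part 1 of Theorem 3.3 follow from Theorem 4.2, Corollary 4.3 and Theorem 5.3. The other parts are proved in Section 6.

**Remark 3.5.** The lower bounds in Theorem 3.3 also hold for pointed cones. Indeed, by (1), a method for $W+r\mathbb B$ with accuracy $\epsilon$ is a method for $W$ with accuracy $\epsilon+2R\sqrt d\,r$. We may therefore add $\epsilon\mathbb B$ to the weight sets in our examples, increasing $R_0$ by one.

## 4 Computation of $\epsilon k^0$-minimal solutions via weighted sums

We first approximate the optimal values of weighted sums on a low-dimensional set of weights. The proof combines Moreau envelopes with a packing argument of the kind used in polyhedral approximation [8, 1]. The dependence on the diameter will save a logarithmic factor. For $P\subseteq Y_R$ put $h_P(\lambda)=\inf_{z\in P}\langle\lambda,z\rangle$.

**Lemma 4.1.** *Let $\emptyset\ne Z\subseteq Y_R$ and $\tau,\Delta>0$. Let $\Lambda\subset\mathbb R^m$ be nonempty, compact and convex, with dimension at most $q$ and diameter at most $\Delta$. Suppose that a call with $\lambda\in\Lambda$ returns $z\in Z$ with $\langle\lambda,z\rangle\le h_Z(\lambda)+\tau$. Then $O((1+\Delta/\tau)^{q/2})$ calls produce a set $P$ of returned points with $h_P\le h_Z+4\tau$ on $\Lambda$.*

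*Proof.* Let $\pi$ be the orthogonal projection onto the direction space of $\operatorname{aff}\Lambda$. Put
$$\Lambda^+=\{a\in\operatorname{aff}\Lambda\mid \operatorname{dist}(a,\Lambda)\le\Delta R\sqrt m\},\qquad e_P(a)=\max_{\lambda\in\Lambda}\Big(h_P(\lambda)-\frac{|\lambda-a|^2}{2\Delta}\Big).$$
Cover $\Lambda^+$ by $O((1+\Delta/\tau)^{q/2})$ cubes in $\operatorname{aff}\Lambda$ of diameter at most $\sqrt{\Delta\tau}$.

Initialize $P$ by one call, and treat the vertices $a$ of the cubes in turn. Make a call with the $\lambda$ attaining $e_P(a)$. If the answer satisfies $\langle\lambda,z\rangle<h_P(\lambda)-2\tau$, add $z$ to $P$ and repeat. Otherwise pass to the next vertex. In that case $h_P(\lambda)\le h_Z(\lambda)+3\tau$, so
$$e_P(a)\le e_Z(a)+3\tau. \tag{2}$$
This inequality persists when $P$ grows.

Let $(\lambda_i,z_i)$ be the calls in this loop that add a point. For $i<j$ we have $\langle\lambda_j,z_i-z_j\rangle>2\tau$ and $\langle\lambda_i,z_i-z_j\rangle\le\tau$. The points $b_i=\lambda_i-\Delta\pi z_i\in\Lambda^+$ therefore satisfy
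$$|b_j-b_i|^2\ge4\Delta\langle\lambda_j-\lambda_i,z_i-z_j\rangle>4\Delta\tau .$$
Comparing volumes shows that there are $O((1+\Delta/\tau)^{q/2})$ such calls. This proves the bound on the number of calls.

Now consider the final $P$. The function $e_Z$ is concave, and $e_P+|\cdot|^2/(2\Delta)$ is convex. Write $a\in\Lambda^+$ as a convex combination $\sum t_ia_i$ of the vertices of one cube. By (2),
$$e_P(a)\le\sum t_ie_P(a_i)+\sum t_i\frac{|a_i-a|^2}{2\Delta}\le e_Z(a)+4\tau .$$

Given $\lambda\in\Lambda$, take $z\in\operatorname{cl}Z$ attaining $h_Z(\lambda)$ and put $a=\lambda-\Delta\pi z\in\Lambda^+$. The function $\mu\mapsto\langle\mu,z\rangle-|\mu-a|^2/(2\Delta)$ is maximal on $\operatorname{aff}\Lambda$ at $\lambda$. Hence $e_Z(a)=h_Z(\lambda)-|\lambda-a|^2/(2\Delta)$. Since $e_P(a)\ge h_P(\lambda)-|\lambda-a|^2/(2\Delta)$, the assertion follows. □

We prove the upper bound in a setting more general than (A1). As in [16, Section 6], the cone may depend on the decision variable.

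**Assumption (A2).** Let $S$ be a nonempty convex subset of a normed space and $f:S\to Y_R$. Let $Q\subseteq[-R,R]^d$ be compact and convex, and let $W:S\rightrightarrows Q$ have closed graph and nonempty convex values. The function $\langle(w,1),f(\cdot)\rangle$ is convex for each $w\in Q$.

If (A1) holds and $\Omega$ is convex, then (A2) holds with $S=\Omega$, $f=\mathrm{id}$ and $Q=[-R,R]^d$.

**Theorem 4.2.** *Suppose that (A2) holds, $m\ge3$ and $0<\epsilon\le1$. By solving $O(\epsilon^{-(m-2)/2})$ problems $\inf_{x\in S}\langle(w,1),f(x)\rangle$ with $w\in Q$, each to accuracy $\epsilon/4$, one finds $\bar x\in S$ and $\bar w\in W(\bar x)$ with*
$$\langle(\bar w,1),f(x)-f(\bar x)\rangle\ge-\epsilon\qquad\text{for all }x\in S. \tag{3}$$
*In particular, $\bar x$ is weakly $\epsilon k^0$-minimal. Besides the points returned and their objective values, the procedure uses only $Q$ and the restriction of $W$ to the convex hull of these points.*

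*Proof.* We will construct open boxes $B_0=(-2R,2R)^d\supset B_1\supset\dots\supset B_J$, each obtained by halving a longest side of the preceding one. Their diameters $\Delta_j$ are known in advance and satisfy $\Delta_{j+d}=\Delta_j/2$. Let $J$ be the first index with $\Delta_J\le\epsilon$. For $j<J$, let $Q_j$ be the intersection of $Q\cap\operatorname{cl}B_j$ with the halving hyperplane. Put $Q_J=Q\cap\operatorname{cl}B_J$.

After one initial call, stage $j$ applies Lemma 4.1 with $Z=f(S)$, $\Lambda=Q_j\times\{1\}$ and $\tau=\epsilon/4$, unless $Q_j$ is empty. The total number of calls is at most a number $N$ that is known in advance, with
$$N=O\Big(1+\sum_{j<J}(\Delta_j/\epsilon)^{(d-1)/2}\Big)=O(\epsilon^{-(m-2)/2}).$$

We store the points found in a list $X=(x_1,\dots,x_N)$. Initially all entries equal the first answer $x_1$. Later answers overwrite unused entries other than the first. We call $X$ *accurate* at $w$ if
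$$\min_i\langle(w,1),f(x_i)\rangle\le\inf_{x\in S}\langle(w,1),f(x)\rangle+\epsilon .$$
After stage $j$ the list is accurate on $Q_0\cup\dots\cup Q_j$.

Let $\Sigma$ be the unit simplex in $\mathbb R^N$. For successive lists $X,X'$ and $t\in[0,1]$, put
$$x_i^t=(1-t)x_i+tx_i',\qquad y_i^t=(1-t)f(x_i)+tf(x_i').$$
On $Q\times\Sigma$ define
$$T_t(w,p)=W\Big(\sum p_ix_i^t\Big)\times\operatorname*{argmin}_{p'\in\Sigma}\sum p_i'\langle(w,1),y_i^t\rangle .$$
This homotopy has closed graph and nonempty convex values. The map $T_0=:T_X$ depends only on $X$, and $T_1=T_{X'}$.

Let $(\bar w,p)$ be a fixed point of $T_t$ and $\bar x=\sum p_ix_i^t$. Then $\bar w\in W(\bar x)$. By convexity, and because the points already found keep their positions,
$$\langle(\bar w,1),f(\bar x)\rangle\le\min_i\langle(\bar w,1),y_i^t\rangle\le\min_i\langle(\bar w,1),f(x_i)\rangle .$$
Thus (3) holds if $X$ is accurate at $\bar w$. It also holds if $t=1$ and $X'$ is accurate at $\bar w$.

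Put $U_j=(Q\cap B_j)\times\Sigma$. We maintain $\operatorname{ind}(T_X,U_j)\ne0$ at the beginning of stage $j$. For $j=0$ the index is $1$. Let $X'$ be the list after stage $j$, and note that $Q\cap\partial B_j\subseteq Q_0\cup\dots\cup Q_{j-1}$.

If some $T_t$ has a fixed point with $\bar w\in\partial B_j$, or if $T_{X'}$ has one with $\bar w\in Q_j$, we stop with (3). Otherwise homotopy invariance gives $\operatorname{ind}(T_{X'},U_j)\neq0$. For $j<J$, additivity gives a half $B_{j+1}$ with nonzero index. For $j=J$, we would obtain a fixed point with $\bar w\in Q_J$, which was excluded. Hence the procedure stops by stage $J$. □

For uniformly pointed cones, one additional Tammer–Weidner problem removes the error.

**Corollary 4.3.** *Suppose that (A1) holds, $m\ge3$, $\Omega$ is convex, and every $W(y)$ contains a ball of radius $r>0$. Then $O(r^{-(m-2)})$ scalar problems give $\bar y\in\Omega$ with $(\bar y-C(\bar y))\cap\Omega=\{\bar y\}$.*

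*Proof.* The map $y\mapsto\{w\mid w+r\mathbb B\subseteq W(y)\}$ has closed graph and nonempty convex values. Apply Theorem 4.2 to it with $\epsilon=cr^2$, where $c$ is small. We obtain $y=(u,s)\in\Omega$ and $\lambda=(w,1)$ with $w+r\mathbb B\subseteq W(y)$ and $\langle\lambda,z-y\rangle\ge-\epsilon$ on $\Omega$.

Let $\bar y=(\bar u,\bar s)$ minimize
$$\Phi(u',s')=\langle\lambda,(u',s')-y\rangle+\tfrac r2|u'-u|$$
on $\Omega$. From $\Phi(\bar y)\le0$ we get $|\bar u-u|\le2\epsilon/r$ and $|\langle\lambda,\bar y-y\rangle|\le\epsilon$. Hence $|\bar y-y|\le r/(4R)$ if $c$ is small enough. By (A1),
$$\theta_{\bar y}(v,t)\ge\langle\lambda,(v,t)\rangle+\tfrac{3r}4|v|.$$
For $z=\bar y+(v,t)\in\Omega$ it follows that
$$0\le\Phi(z)-\Phi(\bar y)\le\theta_{\bar y}(v,t)-\tfrac r4|v|.$$
So $\theta_{\bar y}(v,t)\le0$ forces $v=0$ and then $t=0$. □

## 5 Lower bounds for scalarization via nonlinear functionals

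In this section $d\ge2$. Let $\Gamma$ be the grid graph on $\{0,\dots,2n\}^d$, regarded as the union of its edges, and let $K_n=[-1,2n+1]^d$. Put $\sigma(t)=\sin\pi t$ on $[-\frac12,2n+\frac12]$, continued by $-1$ on the left and $1$ on the right. On $K_n$ define
$$F(u)=(\sigma(u_1),\dots,\sigma(u_d)),\qquad\rho(u)=\sum_{i<j}\sigma(u_i)^2\sigma(u_j)^2+\operatorname{dist}(u,[0,2n]^d)^2 .$$
The field $F$ vanishes exactly at the vertices of $\Gamma$, and $\rho$ vanishes exactly on $\Gamma$. The functions $F$, $\rho$ and $\nabla\rho$ are bounded and Lipschitz uniformly in $n$.

The first lemma cancels the zeros of $F$ in pairs along a matching, in the spirit of discrete Morse theory [12]. What matters here is that only a gradient term depends on the matching, and that this term is smallest where there is no path.

**Lemma 5.1.** *There are $L>0$ and $c_0\in(0,1]$, depending only on $d$, with the following property. Fix $n$ and $b^0\in[n]^d$. There is a cover of $K_n$ by sets $Z_b$, $b\in[n]^d$, and for each path system $G$ with start $b^0$ there are a smooth function $\phi_G$ and a vertex $v_G$ of $\Gamma$, such that:*

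1. *The vertex $v_G$ determines the end of $G$. The function $\phi_G$ and its first two derivatives are bounded by a constant depending only on $d$.*
2. *On $Z_b$, the function $\phi_G$ depends only on the state of $b$. If $b$ is isolated in $G$, then $\phi_G\le\phi_{G'}$ on $Z_b$ for every $G'$.*
3. *Put $g_G=L\rho F+\nabla\phi_G$. For each $u\in K_n$ with $\|u-v_G\|_\infty\ge\frac12$ there is $h$ with $|h|\le1$, $u+h\in K_n$ and $\langle g_G(u),h\rangle\le-c_0$.*

*Proof.*

*Step 1: the matching.* In coordinate $j$, divide $\{0,\dots,2n\}$ into $n$ consecutive intervals. The interval with number $b_j^0$ has three elements, and the others have two. Their products $X_b$, $b\in[n]^d$, are called rooms. Let $Z_b$ consist of the points of $K_n$ that have a nearest vertex in $X_b$.

Call a vertex even or odd according to its coordinate sum. The room $X_{b^0}$ has a Hamiltonian path with even ends. Every other room consists of two copies of a grid with a Hamiltonian path, so it has a Hamiltonian cycle.

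For each ordered pair $(b,b')$ of neighbours, fix an edge from an even vertex of $X_b$ to an odd vertex of $X_{b'}$, and call it a door. Such an edge exists because $d\ge2$.

The matching $M_G$ contains the doors of all arcs of $G$. We complete it inside each room by Gomory's chessboard argument, using a rule that depends only on the state:

- In an isolated room, take alternate edges of the cycle.
- In a room with two doors, deleting their even and odd vertices from the cycle leaves paths with even numbers of vertices. Match along these paths.
- In the start room, do the same after deleting the even door vertex from the Hamiltonian path.
- In the end room, match all remaining vertices except one, which is $v_G$.

Thus $v_G$ is the only unmatched vertex of $\Gamma$.

*Step 2: the function.* Choose smooth $\chi,\beta:[0,\infty)\to[0,1]$ as follows. The function $\chi$ equals $1$ on $[0,\frac18]$, has negative derivative on $(\frac18,\frac14)$, and vanishes afterwards. The function $\beta$ equals $1$ on $[0,\frac14]$ and vanishes on $[\frac38,\infty)$. For an edge or room $X$ with convex hull $\prod I_j$, put
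$$\chi_X(u)=\prod_j\chi(\operatorname{dist}(u_j,I_j)),\qquad\beta_X(u)=\prod_j\beta(\operatorname{dist}(u_j,I_j)).$$

For an edge $e$ with midpoint $m_e$, let $c_e=F(m_e)$. In the interior of $e$, the field $F$ is a positive multiple of $c_e$. If $e$ leaves the vertex $v$ in the unit direction $o$ parallel to the $i$-th axis, then
$$c_e=(-1)^{v_i}o. \tag{4}$$
In particular, different edges at one vertex have different vectors $c_e$.

Put
$$\phi^0(u)=\frac1{2\pi}\sum_j\sin2\pi u_j,\qquad\ell_e(u)=A_e-\langle c_e,u-m_e\rangle .$$
For $d\ge3$ take $A_e=0$. For $d=2$, the edge $e$ lies on a line $u_i=l$, and we take $A_e=-(-1)^lA$ with a large constant $A$. Define
$$\phi_G=\phi^0+\sum_{e\in M_G}\chi_e(\ell_e-\phi^0)+A'\Big(1-\prod_X(1-\beta_X)\Big). \tag{5}$$
Here $X$ runs over the non-isolated rooms and the doors in $M_G$. The constant $A'$ is at least twice a common bound for the functions $|\chi_e(\ell_e-\phi^0)|$.

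Disjoint integer boxes have distance at least $1$ in the maximum norm. Hence the $\chi_e$, $e\in M_G$, have disjoint supports, and the last term of (5) is constant on each of these supports. Also, only $X_b$ and the edges meeting $X_b$ contribute on $Z_b$. This proves part 1 and the first assertion of part 2.

If $b$ is isolated, the last term of (5) vanishes on $Z_b$. Otherwise it is nonnegative, and it equals $A'$ at every point of $Z_b$ where the middle term is nonzero for the present state or for the isolated state. The choice of $A'$ completes the proof of part 2.

*Step 3: the gradient on $\Gamma$.* At maximum-norm distance less than $\frac18$ from $e\in M_G$ we have $\nabla\phi_G=-c_e$. We claim that at every interior point $u$ of an edge $e'\notin M_G$,
$$\nabla\phi_G(u)\notin(-\infty,0]\,c_{e'}. \tag{6}$$

Let $e'$ be parallel to the $i$-th axis. For $j\ne i$ the coordinate $u_j$ is an integer. Thus $\partial_j\phi^0(u)=1$, and the $j$-th derivatives of all cutoff functions vanish at $u$. If $\chi_e(u)=0$ for all $e\in M_G$, then $\partial_j\phi_G(u)=1$ and (6) follows.

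Otherwise $t=\chi_e(u)>0$ for one $e\in M_G$, which shares a vertex $v$ with $e'$. At $u$ we have
$$\nabla\phi_G=(1-t)\nabla\phi^0-tc_e+(\ell_e-\phi^0)\nabla\chi_e .$$
For $t=1$ this equals $-c_e$, and (6) follows from $c_e\ne c_{e'}$.

For $0<t<1$, the components with $j\ne i$ are $1-t-t(c_e)_j$. They can all vanish only if $d=2$, $e\perp e'$ and $t=\frac12$. In this case let $\chi(t_0)=\frac12$. By (4) and the choice of $A_e$,
$$\langle\nabla\phi_G(u),c_{e'}\rangle=A|\chi'(t_0)|+O(1),$$
where the last term does not depend on $A$. This is positive for large $A$, which proves (6).

*Step 4: the choice of $L$.* Let $v\ne v_G$, let $e\in M_G$ contain $v$, and put $U=v+[-\frac12,\frac12]^d$. We show that $g_G$ has no zero in a neighbourhood of $\Gamma\cap U$ that does not depend on $L>0$.

At distance less than $\frac18$ from $e$, a zero would satisfy $L\rho F=c_e$. In this region $F$ is a positive multiple of $c_e$ only on $e$, where $\rho=0$. So there is no zero here. Every other point of $\Gamma\cap U$ is an interior point of an edge outside $M_G$. There $F\neq0$ and $\nabla\phi_G\notin(-\infty,0]F$ by (6), and these conditions persist nearby.

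On the rest of $U$, the function $\rho|F|$ has a positive lower bound. Hence $g_G$ has no zero on $U$ for large $L$. Up to translation, only finitely many restrictions of $(F,\rho,\phi_G)$ to such cubes occur, over all $n$, $b^0$ and $G$. We can therefore fix one $L$ for which $|g_G|$ has a uniform positive lower bound on all of them.

We take $L$ so large that also $(g_G)_j\le-1$ when $u_j\le-\frac12$, and $(g_G)_j\ge1$ when $u_j\ge2n+\frac12$. This is possible because $\rho\ge\frac14$ at these points. Every $u$ in part 3 is such a point or lies in one of the cubes $U$. The vector $h=-g_G(u)/(2|g_G(u)|)$ has the required properties. □

The next lemma shows that, on a family with property 2, a scalar problem can be simulated by a bounded expected number of local queries.

**Lemma 5.2.** *Let $n$ be even and large. Suppose that for each start in $[n]^d$ we have nonempty compact sets $\Omega_G$, indexed by the path systems with this start. Suppose that each $y\in\bigcup_G\Omega_G$ has a vertex $a(y)\in[n]^d$ such that*

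1. *whether $y\in\Omega_G$ depends only on the state of $a(y)$;*
2. *$y\in\Omega_G$ whenever $a(y)$ is isolated in $G$.*

*Then every scalarization method that determines the end of $G$ from its start and from scalar problems on $\Omega_G$ has cost at least $cn^{d-1}$, where $c>0$ depends only on $d$.*

*Proof.* Let $G_0$ be an unknown path system on $[n/2]^d$ with known start. We refine it at random to a path system $G$ on $[n]^d$. A vertex $b$ is replaced by the cube $\{2b-\nu\mid\nu\in\{0,1\}^d\}$ and receives an independent uniform label $\mu_b\in\{0,1\}^d$.

An arc $b\to b'$ parallel to the $i$-th axis is replaced by the arc between the two cubes whose ends have $\nu_j=1-(\mu_b)_j$ for all $j\ne i$. Inside the cube of $b$, a fixed rule joins the entry vertex to the exit vertex by a simple path. This path avoids $2b-\mu_b$ unless that is the entry vertex. Such a path exists because the cube graph is 2-connected and $2b-\mu_b$ is never the exit vertex. In the first cube the entry vertex is $2b$. In the last cube the path stops on entry.

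The end of $G$ determines the end of $G_0$. The states in the cube of $b$ depend only on the state of $b$ and on the labels of $b$ and its predecessor, if there is one. If $b$ is not the start and these labels equal $\nu$, then $2b-\nu$ is isolated.

We now simulate the method on $\Omega_G$. To *open* $b$ means to reveal the labels within graph distance $1$ of $b$ and to query the states of $G_0$ within graph distance $2$. This takes at most $5^d$ queries. We first open the start.

Given $\Phi$, form the union of the sets $\Omega_{G'}$ over all path systems and labels consistent with the information obtained so far. This is a finite union containing $\Omega_G$. Let $y$ be the lexicographically first point minimizing $\Phi$ on it. If $y\in\Omega_G$, then $y$ is the correct answer.

Let $a(y)=2b-\nu$. If $b$ is open, then $y\in\Omega_G$ by condition 1. Otherwise we open $b$, which tells us whether $y\in\Omega_G$. If so, we answer $y$. If not, we repeat with the smaller union.

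Conditionally on the past, each such opening gives an answer with probability at least $4^{-d}$. There are two cases.

- The state of $b$ was already known. Then some consistent values of the at most two relevant labels give $y\in\Omega_G$. The unrevealed labels take these values with probability at least $4^{-d}$.
- The state of $b$ was unknown. Then $b$ is not the start, and no label within distance $1$ of $b$ had been revealed. With probability at least $4^{-d}$ the relevant labels equal $\nu$, and condition 2 applies.

If the method has cost $N$, the expected number of openings is thus at most $1+4^dN$. Theorem 2.1 gives $5^d(1+4^dN)\ge c_d(n/2)^{d-1}$. □

We now place the functions $\phi_G$ on the boundary of a convex set.

**Theorem 5.3.** *Let $m\ge3$. There are a bounded Lipschitz map $w:Y\to\mathbb R^d$, a cube in $Y$ and $c>0$ with the following property. Let $\epsilon,r\ge0$ and $0<\epsilon+r^2\le c$. For the weight sets $W(y)=w(y)+r\mathbb B$, every method that finds weakly $\epsilon k^0$-minimal elements of compact convex subsets of this cube has cost at least*
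$$c\,(\epsilon+r^2)^{-(m-2)/2}.$$

*Proof.* Choose $\kappa\in(0,1]$ so that $\kappa|\phi_G|\le\frac12$ and $\kappa\nabla\phi_G$ is 1-Lipschitz, for all $n$ and $G$. For $n\in\{4,16,64,\dots\}$ put
$$\Psi_G(u)=\frac{|u|^2}2+\frac2n+\frac\kappa{n^2}\phi_G(nu),\qquad\Omega_G=\{(u,s)\mid nu\in K_n,\ \Psi_G(u)\le s\le5d+1\}.$$
The function $\Psi_G$ is convex and has a 2-Lipschitz gradient. The sets $\Omega_G$ are compact and convex, and they lie in a fixed cube. Choose $a(u,s)$ so that $nu\in Z_{a(u,s)}$. By part 2 of Lemma 5.1, the hypotheses of Lemma 5.2 hold.

Let $V_n$ be the field $L\rho F$, extended to $\mathbb R^d$ by projection onto $K_n$. Let $\zeta$ be a Lipschitz function that equals $1$ on $[\frac32,3]$ and vanishes outside $(1,4)$. On the fixed cube define
$$w(u,s)=-u+\sum_{n=4,16,\dots}\frac\kappa n\,\zeta\Big(n\big(s-\tfrac12|u|^2\big)\Big)V_n(nu).$$
The summands are uniformly bounded and uniformly Lipschitz, and at most one is nonzero at each point. Hence $w$ is bounded and Lipschitz.

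Put $t=\kappa c_0/4$, and let $n$ be the largest power of $4$ with $\epsilon+r^2\le t^2/n^2$. Let $y=(u,s)\in\Omega_G$ be weakly $\epsilon k^0$-minimal. Comparison with $(u,\Psi_G(u))$ gives $s\le\Psi_G(u)+\epsilon$. Thus $n(s-\frac12|u|^2)\in[\frac32,3]$, and
$$\nabla\Psi_G(u)+w(y)=\frac\kappa n\,g_G(nu). \tag{7}$$

Suppose that $\|nu-v_G\|_\infty\ge\frac12$. Take $h$ from part 3 of Lemma 5.1 at the point $nu$. Put $u'=u+th/n$ and $z=(u',\Psi_G(u'))\in\Omega_G$. By (1), (7) and $rn\le t$,
$$\theta_y(z-y)\le\frac{-\kappa c_0t+t^2+rnt}{n^2}\le-\frac{2t^2}{n^2}<-\epsilon .$$
This is a contradiction. So every solution determines $v_G$, and with it the end of $G$. Lemma 5.2 and $n\asymp(\epsilon+r^2)^{-1/2}$ complete the proof. □

The map $w$ above oscillates on all scales. With two more objectives, these oscillations can be moved into the feasible set.

**Theorem 5.4.** *Let $m\ge5$. There are a linear map $w:Y\to\mathbb R^{m-1}$, a cube in $Y$ and $c>0$ such that, for $W(y)=\{w(y)\}$ and $0<\epsilon\le c$, every method that finds weakly $\epsilon k^0$-minimal elements of compact convex subsets of this cube has cost at least $c\,\epsilon^{-(m-4)/2}$.*

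*Proof.* Apply Lemma 5.1 in dimension $m-3$. Put $\Theta(u)=\sum_j\int_0^{u_j}\sigma$, so that $\nabla\Theta=F$. Choose $\alpha$, independent of $n$, with $|\Theta|\le\alpha-1$ and $L\rho\le\alpha-1$ on $K_n$. On $K_n\times[-\alpha,\alpha]\times[-2\alpha,2\alpha]$ define
$$\tilde\phi_G(u,a,b)=\phi_G(u)+\tfrac12(a-L\rho(u))^2+\tfrac12(b-\Theta(u))^2,\qquad\tilde V(u,a,b)=(0,0,a).$$
The components of $\tilde g=\tilde V+\nabla\tilde\phi_G$ are
$$\tilde g_a=a-L\rho,\qquad\tilde g_b=b-\Theta+a,\qquad\tilde g_u=g_G-\tilde g_aL\nabla\rho+(\tilde g_a-\tilde g_b)F .$$

If $|\tilde g_a|$ and $|\tilde g_b|$ are below a small constant, the vector $h$ of Lemma 5.1 gives $\langle\tilde g,(h,0,0)\rangle\le-c_0/2$. Otherwise take a unit step in $a$ or $b$ against the sign of the component of larger modulus. By the choice of $\alpha$, this step stays in the box. Thus part 3 of Lemma 5.1 holds for $\tilde g$ with a smaller constant.

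The functions $\tilde\phi_G$ are uniformly bounded, have uniformly Lipschitz gradients, and inherit part 2. Since $n^{-1}\tilde V(n\,\cdot)=\tilde V$, identity (7) holds for the linear map
$$w(u,a,b,s)=-(u,a,b)+\kappa(0,0,a).$$
The proof of Theorem 5.3 now gives a lower bound of order $n^{m-4}$ with $n\asymp\epsilon^{-1/2}$. □

## 6 Nondominated elements, minimizers and nonconvex sets

The remaining upper bounds come from approximating the whole set or its lower boundary.

**Theorem 6.1.** *Suppose that (A1) holds and $0<\epsilon\le1$. For each of the three concepts, $O(\epsilon^{-(m-1)})$ scalar problems suffice on admissible sets, and $O(\epsilon^{-(m-1)/2})$ suffice on admissible convex sets.*

*Proof.* Let $\tau$ be a small constant multiple of $\epsilon$. The *value* of $y$ is the minimum of the expressions $\theta_\bullet(z-y)$ in the relevant part of Definition 3.1. It is Lipschitz in $y$, and in $\Omega$ for the Hausdorff distance. Let $y^*=(u^*,s^*)$ be an exact weak solution. Its value is $0$.

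If $\Omega$ is convex, apply Lemma 4.1 to each facet of $[-1,1]^m$. This gives a polytope in $\Omega$ within Hausdorff distance $4\tau$, after $O(\tau^{-d/2})$ calls. Choose a point of largest value relative to this polytope. Its value in $\Omega$ is at least $-O(\tau)$.

For general $\Omega$, cover $[-R,R]^d$ by $O(\tau^{-d})$ closed cubes of diameter $\tau$, and minimize $s$ over the part of $\Omega$ above each cube. The point $y'=(u',s')$ found above a cube containing $u^*$ satisfies $s'\le s^*$. Comparing $y^*$ with $y'$ in Definition 3.1 gives $s^*-s'\le O(\tau)$. Thus $|y'-y^*|=O(\tau)$, and one of the points found has value at least $-O(\tau)$.

For minimal and nondominated elements, one further scalar problem per point computes its value, and we select the best point. For minimizers, first minimize $x\mapsto\theta_x(v,0)$ on $\Omega$ for each $v$ in a $\tau$-net of $[-2R,2R]^d$. The minimum of $\theta_x$ over the $O(\tau^{-d})$ answers approximates $\min_{x\in\Omega}\theta_x$ within $O(\tau)$ on $Y_R-Y_R$. Using this functional, one problem per point computes its value within $O(\tau)$. □

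The matching lower bounds use the following counting argument.

**Lemma 6.2.** *Let $\Omega_1,\dots,\Omega_N$ be admissible for one ordering map and one concept. Suppose that each point of their union belongs to all but at most one of them, and that no point is a solution of accuracy $\epsilon$ for two of them. Then every method has cost at least $(N-1)/2$ on this family.*

*Proof.* Fix random numbers for which the method is correct on all $\Omega_i$, and answer its questions using the union. The first $t$ answers are also the correct answers for all but at most $t$ of the sets. If the method stops by then, its output serves at most one of the remaining sets. Hence at most $t+1$ of the sets are solved within $t$ steps. The average number of steps is therefore at least $(N-1)/2$. Now take expectations. □

We begin with finite sets.

**Theorem 6.3.** *Let $m\ge3$ and let $R$ be sufficiently large. There is $c>0$ such that $N_M(\epsilon)$, $N_N(\epsilon)$ and $N_{MZ}(\epsilon)$ are at least $c\,\epsilon^{-(m-1)}$ for all small $\epsilon>0$.*

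*Proof.* Put $\delta=2\epsilon$.

1. *Minimal elements.* Let $u_i$ run over $[0,1]^d\cap8d\delta\mathbb Z^d$, and let $\mathbf 1=(1,\dots,1)$. Consider the points
$$p_i=(u_i,\delta),\qquad q_i=(u_i,-\delta),\qquad z=(-\mathbf 1,-1).$$
Put $W(z)=\{-2\cdot\mathbf 1\}$. For $y=(u,s)\in[0,1]^d\times[-\frac14,\frac14]$ put
$$W(y)=\frac{1+2s}{\|u+\mathbf 1\|_1}[-1,1]^d .$$
The factor is at least $1/(4d)$, and $\theta_y(z-y)=s$. Each of $\theta_{q_i}(z-q_i)$, $\theta_{p_i}(q_i-p_i)$ and $\theta_z(p_i-z)$ is at most $-\delta$. On the other hand, $\theta_{p_i}(x-p_i)\ge0$ for each of our points $x\ne q_i$.

   Let $\Omega_i$ consist of all these points except $q_i$. Then $p_i$ is weakly minimal in $\Omega_i$, and it is the only weakly $\epsilon k^0$-minimal element.

2. *Nondominated elements and minimizers.* Write $u=(t,a)\in\mathbb R\times\mathbb R^{d-1}$, and let $e$ be the first unit vector of $\mathbb R^{d-1}$. For $(t,a)\in[0,1]^d\cap8\delta\mathbb Z^d$ consider
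$$q_{t,a}=(t,a,0),\quad p_{t,a}=(t,a+\delta(1+t)e,3\delta),\quad z_a^-=(-1,a,0),\quad z_a^+=(2,a,0).$$
Put $W=[-1,1]^d$ at the points $p_{t,a}$ and $q_{t,a}$, and $W(z_a^\mp)=\{\pm\delta\}\times[-5,5]^{d-1}$. Then $\theta_z(z-y)\le-\delta$ for
$$(z,y)=(z_a^-,q_{t,a}),\quad(z_a^-,z_a^+),\quad(z_a^+,z_a^-),\quad(q_{t,a},p_{t,a}).$$
Let $\Omega_{t,a}$ consist of all these points except $q_{t,a}$. Only $p_{t,a}$ can be weakly $\epsilon k^0$-nondominated in it.

   We show that $p_{t,a}$ is a weak minimizer. For $z\in\Omega_{t,a}$ write $z-p_{t,a}=(v_0,v,\tau)$. We need
$$\tau+|v_0|+\|v\|_1\ge0,\qquad\tau-\delta|v_0|+5\|v\|_1\ge0 .$$
If $z$ has height $0$, then $\tau=-3\delta$, $|v_0|+\|v\|_1\ge6\delta$, $\|v\|_1\ge\delta$ and $|v_0|\le2$. Otherwise $\tau=0$ and $\|v\|_1\ge\delta|v_0|$. In both cases the two inequalities hold. Since weak $\epsilon k^0$-minimizers are weakly $\epsilon k^0$-nondominated, $p_{t,a}$ is the unique solution for both concepts.

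In both constructions the weights are bounded and Lipschitz uniformly in $\delta$. Lemma 6.2 applies with $N\asymp\delta^{-d}$. □

Finally, on convex sets nondominated elements need more scalar problems than minimal elements.

**Theorem 6.4.** *Let $m\ge3$ and let $R$ be sufficiently large. There is $c>0$ such that $N_N^{\rm conv}(\epsilon)\ge c\,\epsilon^{-(m-1)/2}$ for all small $\epsilon>0$.*

*Proof.* Let $n\ge2$, $\delta=n^{-2}$ and $H=d+5$. Write $u=(t,b)\in\mathbb R\times\mathbb R^{d-1}$ and put
$$\Omega=\{(u,s)\mid u\in[-1,2]\times[0,1]^{d-1},\ 0\le s\le H-|u|^2\}.$$
For $i=(i_0,\dots,i_{d-1})\in\{0,\dots,n-1\}^d$, let $q_i=(t_i,b_i,s_i)$ be the point of the upper boundary with $t_i=1+i_0/n$ and $b_i=(i_1,\dots,i_{d-1})/n$. Note that $s_i\ge2$.

On $\mathbb R^{d-1}$ use the norm $\|v\|=\max\{|v_1|,|v_2|/n,\dots,|v_{d-1}|/n\}$. The cube $[0,1]^{d-1}$ is tiled by the $n^d$ balls of radius $\delta/2$ with centres
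$$a_i=b_i+\Big(\frac{t_i-1}n+\frac1{2n^2},\frac1{2n},\dots,\frac1{2n}\Big).$$
Define $W(q_i)$ by
$$\theta_{q_i}(v_0,v,\tau)=\tau-\frac{s_i+\delta}{t_i}v_0+\Big\|v-\frac{v_0}{t_i}(b_i-a_i)\Big\| .$$
This is a maximum of $2(d-1)$ linear forms. Their coefficients are bounded and Lipschitz in $q_i$, uniformly in $n$. Add the point $q_*=(-1,0,1)$ with $W(q_*)=\{(1,0)\}$. For $y=(t,b,s)$ we obtain
$$\theta_{q_*}(q_*-y)=-s-t,\qquad\theta_{q_i}(q_i-y)=-s-\delta+\frac{s_i+\delta}{t_i}t+\Big\|b-a_i-\frac t{t_i}(b_i-a_i)\Big\| . \tag{8}$$

Let $\mathcal Q$ consist of $q_*$ and all $q_i$. Extend the weights from $\mathcal Q$ to a bounded Lipschitz map $W^0$, and put
$$W(z)=W^0(z)+L'\operatorname{dist}(z,\mathcal Q)\,\mathbb B$$
with a large constant $L'$ independent of $n$.

Let $\ell_i$ be the affine function tangent to $H-|u|^2$ at $(t_i,b_i)$, and put
$$\Omega_i=\{(u,s)\in\Omega\mid s\le\ell_i(u)-\delta/4\}.$$
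These sets are convex. Points of $\Omega\setminus\Omega_i$ satisfy $|u-(t_i,b_i)|<1/(2n)$, so the removed caps are disjoint. The set $\Omega_i$ contains $\mathcal Q\setminus\{q_i\}$, and $\operatorname{dist}(q_i,\Omega_i)\ge c_1\delta$ with $c_1>0$ independent of $n$.

We show that $p_i=(0,a_i,0)$ is weakly nondominated in $\Omega_i$. By (8), the number $\theta_q(q-p_i)$ equals $-\delta$ for $q=q_i$ and is nonnegative for the other $q\in\mathcal Q$. Let $z\in\Omega_i$, and let $q$ be a nearest point of $\mathcal Q$.

If $|z-q|\ge\frac12$, then $0\in W(z)$ for large $L'$, so $\theta_z(z-p_i)\ge0$. Otherwise the first coordinate of $z-p_i$ has modulus at least $\frac12$, and
$$\theta_z(z-p_i)\ge\theta_q(q-p_i)+\big(L'/2-O(1)\big)|z-q| .$$
This is nonnegative for large $L'$, since $|z-q|\ge c_1\delta$ when $q=q_i$. Hence $\Omega_i$ is admissible.

Suppose that $y=(t,b,s)$ is weakly $\epsilon k^0$-nondominated in two of the sets. Then $\theta_q(q-y)\ge-\epsilon$ for all $q\in\mathcal Q$. Taking $q=q_*$ gives $t\le\epsilon$. Choose $j$ with $\|b-a_j\|\le\delta/2$. Since $s_j\ge2$ and $\|b_j-a_j\|\le1$, (8) gives
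$$-\epsilon\le\theta_{q_j}(q_j-y)\le-\frac\delta2+(H+2)\max\{t,0\}\le-\frac\delta2+(H+2)\epsilon .$$
This is impossible if $2(H+3)\epsilon<n^{-2}$. We can therefore take $n\asymp\epsilon^{-1/2}$, and Lemma 6.2 applies with $N=n^d$. □

## 7 Conclusions

For Lipschitz maps of convex cones in $\mathbb R^m$, $m\ge3$, one scalar problem tests a feasible point for approximate minimality or nondominance, while finding such a point takes the numbers in Theorem 3.3. For approximate minimal elements of convex sets, weighted sums have the same worst-case order as arbitrary nonlinear functionals.

The results concern the number of scalar problems in fixed dimension. We have not bounded the work needed for the auxiliary fixed point computations in Theorem 4.2, nor determined how the constants depend on $m$. For minimizers of convex sets we have proved only the upper bound of Theorem 6.1. The exact order for linear weight maps also remains open.

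## References

[1] Ç. Ararat, F. Ulus and M. Umer, "Convergence analysis of a norm minimization-based convex vector optimization algorithm", arXiv:2302.08723 (2023).

[2] T.Q. Bao, B.S. Mordukhovich, A. Soubeyran and Chr. Tammer, "Vector optimization with domination structures: variational principles and applications", arXiv:2102.08195 (2021).

[3] J.Y. Bello Cruz and G. Bouza Allende, "A steepest descent-like method for variable order vector optimization problems", *J. Optim. Theory Appl.* 162 (2014) 371–391.

[4] G.Y. Chen and X.Q. Yang, "Characterizations of variable domination structures via nonlinear scalarization", *J. Optim. Theory Appl.* 112 (2002) 97–110.

[5] X. Chen and X. Deng, "Matching algorithmic bounds for finding a Brouwer fixed point", *J. ACM* 55 (2008), Article 13.

[6] X. Chen and S.-H. Teng, "Paths beyond local search: a tight bound for randomized fixed-point computation", *Proc. 48th IEEE FOCS* (2007) 124–134. Theorem numbers refer to arXiv:cs/0702088.

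[7] K. Dächert and K. Klamroth, "A linear bound on the number of scalarizations needed to solve discrete tricriteria optimization problems", *J. Global Optim.* 61 (2015) 643–676.

[8] R.M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries", *J. Approx. Theory* 10 (1974) 227–236.

[9] M. Durea, C. Günther, R. Strugariu and Chr. Tammer, "Necessary conditions for approximate solutions of vector and set optimization problems with variable domination structure", arXiv:2503.06681 (2025).

[10] G. Eichfelder, "Numerical procedures in multiobjective optimization with variable ordering structures", *J. Optim. Theory Appl.* 162 (2014) 489–514.

[11] G. Eichfelder, "Variable Ordering Structures in Vector Optimization", *Springer* (2014).

[12] R. Forman, "Morse theory for cell complexes", *Adv. Math.* 134 (1998) 90–145.

[13] Chr. Gerth (Tammer) and P. Weidner, "Nonconvex separation theorems and some applications in vector optimization", *J. Optim. Theory Appl.* 67 (1990) 297–320.

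[14] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points", *J. Complexity* 5 (1989) 379–416.

[15] A. McLennan, "Advanced Fixed Point Theory for Economics", *Springer* (2018).

[16] B. Soleimani and Chr. Tammer, "Scalarization of approximate solutions of vector optimization problem with variable order structure based on nonlinear scalarization", Report No. 03, *Institut für Mathematik, Martin-Luther-Universität Halle-Wittenberg* (2013).

[17] P.L. Yu, "Cone convexity, cone extreme points, and nondominated solutions in decision problems with multiobjectives", *J. Optim. Theory Appl.* 14 (1974) 319–377.
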